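# Tight Regret Bounds for Episodic Restless Bandits with Correlated Resets

Claude

*Autonomous unpublished manuscript*

## Abstract

In an episodic restless bandit, the arms are reset every $L$ rounds. When $K$ two-state arms are reset independently, Jung and Tewari (2019) bound the Bayesian regret of Thompson sampling by $\tilde O(\sqrt{KT})$ times a polynomial in $L$ and the number $N$ of active arms. We study arms that are reset jointly from an unknown distribution and evolve independently afterwards. No learner retains a polynomial bound, even for known, identical, rapidly mixing Gilbert–Elliott channels with pairwise independent initial states. For fixed $N$ and $L$ and a large number $m$ of episodes, the minimax regret is $\sqrt{K^{N(L-1)+1}m}$, up to a factor $\sqrt{\log K}$. For long episodes and relaxation time $\tau$, it is $\sqrt m\,K^{(1/2+o(1))\sqrt{N\tau\log m}}$ when $\log\log m\ll\log K\ll\sqrt{\log m}$, and it becomes nearly linear when $\log K\gg\sqrt{\log m}$. Unmodified Thompson sampling attains the upper bounds for every prior and every competitor mapping.

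## 1 Introduction

*Restless bandits* (Whittle, 1988) model resources that keep changing whether or not they are used. In the version studied by Jung and Tewari (2019), each arm is a two-state Markov chain that is observed only when pulled, and the system is periodically reset. Their motivating example is a provider that resets its communication channels every night. They prove that Thompson sampling has Bayesian regret $O(\sqrt{KL^3N^3T\log T})$ against any deterministic policy mapping.

Their model gives each arm its own initial distribution, and their proof uses the resulting independence to estimate the arms separately. Independence is also the setting of related work on learning restless bandits (Ortner et al., 2012; Jung et al., 2019; Akbarzadeh and Mahajan, 2022; Hira et al., 2026). Yet a system-wide reset is a common cause acting on all the arms. One might hope that the resulting correlation is harmless, because it enters only once per episode and then decays geometrically.

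Results for more general models do not decide this question. For partially observable MDPs, Tang et al. (2023) give a bound for posterior sampling that is polynomial in the number of states and exponential in the episode length. Revealing conditions remove the second dependence (Liu et al., 2022; Chen et al., 2023), but our system has $2^K$ states. Their lower bounds use purpose-built dynamics such as combination locks, whereas our arms evolve independently. The initial state vector can also be viewed as the context of a latent MDP or latent bandit (Kwon et al., 2021, 2022), but the guarantees there require few contexts.

In this work, we determine how far the theorem of Jung and Tewari extends to correlated resets. Their factor $\sqrt K$ must be replaced by roughly $K^{j_*/2}$, where

$$
j_*=\min\Big\{N(L-1)+1,\ \sqrt{N\tau\log m}\Big\}.
$$

The second term has a simple origin. A correlation among $j$ arms takes about $j/N$ rounds to observe, and by then it has shrunk by a factor of about $e^{-j^2/(2N\tau)}$. It remains above the noise level $m^{-1/2}$ for $j$ up to $\sqrt{N\tau\log m}$, and there are about $K^j$ places to look for it.

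The lower bound plants a parity in the reset. This is a familiar way to hide a set from low-order statistics (Kearns, 1998); see also Shamir (2014) on detecting correlations from partial observations. The upper bound builds on the information ratio of Russo and Van Roy (2016). Measuring information about all the relevant correlations would give $K^{j_*}$ in place of $K^{j_*/2}$. We instead measure information about a single simulated trajectory of the competitor. Related choices of learning target appear in Dong and Van Roy (2018) and Bubeck and Sellke (2019).

## 2 Problem setting

There are $K\ge2$ arms with states in $\{0,1\}$. Play lasts for $m$ episodes of $L$ rounds, so $T=mL$. Each episode begins with a fresh draw of the state vector from a distribution $\rho$ on $\{0,1\}^K$.

In each round, the learner pulls $N$ arms, observes their states, and receives their sum. The arms then move independently. Arm $k$ uses the transition matrix $P_k^{\rm active}$ if it was pulled and $P_k^{\rm passive}$ otherwise. The parameter $\theta$ consists of $\rho$ and these matrices. The model of Jung and Tewari is the case where $\rho$ is a product distribution.

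**Definition 1.** For $\lambda\in(0,1]$, let $\Theta_\lambda$ be the set of parameters whose transition probabilities all lie in $[\frac{1-\lambda}2,\frac{1+\lambda}2]$. The distribution $\rho$ is unrestricted. For $\lambda<1$, set $\tau=1/\log(1/\lambda)$.

Thus $\Theta_1$ contains every parameter. The transition probabilities $0.1,\dots,0.9$ in the experiments of Jung and Tewari correspond to $\lambda=0.8$.

### 2.1 Bayesian regret and competitor policy

A deterministic policy $\pi$ chooses arms as a function of the observations in the current episode. Write $V_\pi^\theta$ for its expected reward in one episode. A policy mapping $\mu$ measurably assigns a deterministic policy to each parameter. Given a prior $Q$ and $\theta^\star\sim Q$, the Bayesian regret is

$$
BR=\mathbb E\Big[mV^{\theta^\star}_{\mu(\theta^\star)}-\text{total reward of the learner}\Big].
$$

Let $\mathcal R_\lambda$ be the supremum, over priors on $\Theta_\lambda$, of the smallest Bayesian regret achievable when $\mu(\theta)$ is an optimal policy for $\theta$. There are finitely many deterministic learners. By the minimax theorem, $\mathcal R_\lambda$ is therefore also the worst-case frequentist regret of the best randomized learner.

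### 2.2 Decay of correlations

Throughout, write

$$
n=NL,\qquad d=N(L-1)+1,\qquad \sigma(j)=\sum_{i=0}^{j-1}\lfloor i/N\rfloor .
$$

The bounds $(i-N+1)/N\le\lfloor i/N\rfloor\le i/N$ give

$$
\frac{j(j+1-2N)}{2N}\le\sigma(j)\le\frac{j^2}{2N}. \tag{1}
$$

Number the pulls of an episode $0,\dots,n-1$, ordering the arms within a round by index. A pull in round $t$ has *weight* $\lambda^{t-1}$, so pull $i$ has weight $\lambda^{\lfloor i/N\rfloor}$. The weight of a set of pulls is the product of their weights.

**Lemma 2 (Total weight).** *Each set of $j$ pulls has weight at most $\lambda^{\sigma(j)}$. The sum of these weights over all such sets is at most $B_j\lambda^{\sigma(j)}$, where*

$$
B_j=\min\Big\{\binom nj,\ \Big(\frac N{1-\lambda}\Big)^j\Big\}.
$$

*For $\lambda=1$, the second entry is read as $\infty$.*

*Proof.* Write the elements of the set in increasing order as $i_a=(a-1)+v_a$, with $v_a\ge0$. Since $\lfloor i_a/N\rfloor\ge\lfloor(a-1)/N\rfloor+\lfloor v_a/N\rfloor$, its weight is at most $\lambda^{\sigma(j)}\prod_a\lambda^{\lfloor v_a/N\rfloor}$. This proves the first claim and the binomial bound. Summing each $v_a$ over all nonnegative integers gives the other bound. ∎

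## 3 Algorithm

We analyze the algorithm of Jung and Tewari without change. Its posterior now includes the joint distribution $\rho$.

> **Algorithm 1: Thompson sampling.**
> Input: a prior $Q$ and a policy mapping $\mu$. For $l=1,\dots,m$:
> 1. Sample $\theta_l$ from the current posterior.
> 2. Run $\mu(\theta_l)$ for one episode.
> 3. Update the posterior with the observed trajectory.

Let $\mathcal H_l$ contain all samples and observations before episode $l$. A subscript $l$ on a probability, expectation or entropy refers to the conditional law given $\mathcal H_l$. Under this law, $\theta^\star$ and $\theta_l$ are independent and identically distributed.

A trajectory $z$ lists the arm and the outcome of each pull. Its probability under $\theta$ and $\pi$ factors as

$$
\pi(z)\,p_\theta(z). \tag{2}
$$

Here $\pi(z)\in\{0,1\}$ indicates whether the listed arms agree with $\pi$. The factor $p_\theta(z)$ is the probability of the listed outcomes when those arms are pulled according to a fixed schedule.

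We will also use shortened trajectories, called *records*, for which (2) still holds. A *reference* on a set of records is a positive function $\nu$ such that $\pi(z)\nu(z)$ is a probability distribution for every $\pi$. Generating outcomes with known, nondegenerate coins produces a reference.

## 4 Regret bounds

### 4.1 Lower bound

In this subsection, every arm is the same Gilbert–Elliott channel. Whether pulled or not, it keeps its state with probability $(1+\lambda)/2$. We encode the states $0,1$ as signs $-1,+1$. The *null system* is the one whose initial signs are independent and uniform.

A *stay–switch policy* keeps every arm that has just shown $+1$. It replaces every arm that has just shown $-1$ by an arm not yet pulled in the episode. The next lemma is a case of the optimality of myopic sensing (Ahmad et al., 2009; Ahmad and Liu, 2009). We include a proof because we need the value function.

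**Lemma 3 (Optimal play in the null system).** *If $K\ge n$, every stay–switch policy is optimal in the null system. Under such a policy, observing $+1$ rather than $-1$ on a pull, with the other observations up to and including that round fixed, increases the conditional expected episode reward by at least one.*

*Proof.* It is equivalent to maximize the sum of the observed signs. Let $b_k$ be the conditional mean sign of arm $k$. Define $\alpha_0=\beta_0=0$ and

$$
\alpha_s=1+\tfrac\lambda2\alpha_{s-1},\qquad
\beta_s=\beta_{s-1}+\tfrac\lambda2\alpha_{s-1},\qquad
U_s(b)=N\beta_s+\alpha_s\sum_k(b_k)_+ .
$$

By induction $\alpha_s\le2$, and hence $\lambda\alpha_{s-1}\le\alpha_s$.

Suppose the set $A$ is pulled. For $k\in A$, the next mean $b_k'$ is $\pm\lambda$ with probability $(1\pm b_k)/2$. For $k\notin A$, it is $\lambda b_k$. Therefore

$$
\sum_{k\in A}b_k+\mathbb E\,U_{s-1}(b')
=N\beta_s+\alpha_s\sum_{k\in A}b_k+\lambda\alpha_{s-1}\sum_{k\notin A}(b_k)_+
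\le U_s(b).
$$

Equality holds if $A$ contains every arm with positive mean and no arm with negative mean. A stay–switch policy always meets this condition. It is therefore optimal, and $U_s$ is its value with $s$ rounds remaining.

Changing an observation from $-1$ to $+1$ raises the current sum of signs by two and does not decrease the continuation value. A difference of two in signs is a difference of one in reward. ∎

**Theorem 4 (Lower bound for every learner).** *Let $K\ge2n$, $t\in\{1,\dots,L\}$ and $j=N(t-1)+1$. Suppose that $M:=\binom Kj\ge2^{j+2}nB_j$. There is a prior on $\Theta_\lambda$ under which every learner satisfies*

$$
BR\ge\min\left\{\frac{m\lambda^{\sigma(j)}}{2^{j+2}},\ \frac1{2^{2j+3}n}\sqrt{\frac{mM}{B_j}}\right\}
$$

*against the optimal policy. In every system in its support, all arms are the channel above, and any $j-1$ initial states are independent fair bits.*

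*Proof.* Set

$$
\Delta=\min\left\{\frac{\lambda^{\sigma(j)}}2,\ \frac1{2^{j+2}n}\sqrt{\frac M{mB_j}}\right\},
\qquad \varepsilon=\Delta\lambda^{-\sigma(j)}\le\frac12 .
$$

The prior chooses a uniformly random set $J$ of $j$ arms and uses the reset

$$
\rho_J(y)=2^{-K}\Big(1+\varepsilon(-1)^{j-1}\prod_{k\in J}y_k\Big),\qquad y\in\{-1,1\}^K .
$$

Any $j-1$ coordinates are independent and uniform. We use the indices $J$ and $0$ for this system and the null system. Let $R\in[0,n]$ be the episode reward, and let $V_0^*$ be the optimal null value.

*The likelihood ratio.* Suppose arm $k$ is first pulled in round $t_k$ and shows the sign $s_k$. In the null system, the conditional mean of $y_k$ given the trajectory is $\lambda^{t_k-1}s_k$. It is zero for an arm that is never pulled. The initial signs remain conditionally independent, so

$$
p_J=p_0(1+\Lambda_J),\qquad
\Lambda_J=\varepsilon(-1)^{j-1}\xi_J\prod_{k\in J}s_k. \tag{3}
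$$

Here $\xi_J=\prod_{k\in J}\lambda^{t_k-1}$ if all of $J$ is pulled. Otherwise $\xi_J=\Lambda_J=0$. Different sets of arms have different sets of first pulls, so Lemma 2 gives

$$
\xi_J\le\lambda^{\sigma(j)},\qquad \sum_J\xi_J\le B_j\lambda^{\sigma(j)}. \tag{4}
$$

*The gain from knowing $J$.* Consider the following stay–switch policy. During the first $t-1$ rounds, it pulls $N$ new arms of $J$ per round as long as it has seen only $-1$. Let $E$ be the event that all these $j-1$ observations equal $-1$. On $E$, it pulls the remaining arm of $J$ in round $t$. Every other new arm is taken from outside $J$, which is possible because $K-j\ge n$.

This policy pulls all of $J$ exactly on $E$, which has null probability $2^{1-j}$. If $s$ is the first sign shown by the remaining arm, then $\Lambda_J=\Delta s\,\mathbf 1_E$. Under the null, $s$ is uniform and independent of the other observations up to and including round $t$. By Lemma 3, the policy's value in system $J$ is

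$$
V_0^*+\mathbb E_0[\Lambda_JR]\ge V_0^*+2^{-j}\Delta. \tag{5}
$$

*An arbitrary policy.* For any $\pi$, we have $\mathbb E_{0,\pi}\Lambda_J=0$ and $p_J\ge p_0/2$. Hence

$$
V_\pi^J=V_\pi^0+\mathbb E_{0,\pi}\big[\Lambda_J(R-n/2)\big]
\le V_0^*+n\varepsilon\,\mathbb E_{J,\pi}\xi_J. \tag{6}
$$

The inequality $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$ bounds the one-episode divergence:

$$
\mathrm{KL}(\mathbb P_{0,\pi}\|\mathbb P_{J,\pi})
\le\varepsilon^2\,\mathbb E_{0,\pi}\xi_J^2
\le\varepsilon^2\lambda^{\sigma(j)}\,\mathbb E_{0,\pi}\xi_J. \tag{7}
$$

*Change of measure.* We finish by the averaging method of Auer et al. (2002). It suffices to consider a deterministic learner. Given the earlier episodes, such a learner follows a deterministic policy in the current episode.

Let $\Xi_J$ be the average of $\xi_J/\lambda^{\sigma(j)}$ over the $m$ episodes. By (4), $\Xi_J\in[0,1]$ and $\sum_J\Xi_J\le B_j$. By (7) and the chain rule, the divergence between the laws of the entire interaction is at most $m\Delta^2\mathbb E_0\Xi_J$. Pinsker's and Jensen's inequalities give

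$$
\frac1M\sum_J\mathbb E_J\Xi_J
\le\frac{B_j}M+\Delta\sqrt{\frac{mB_j}{2M}}
\le\frac1{2^{j+1}n}.
$$

By (5) and (6), the regret in system $J$ is at least $m\Delta(2^{-j}-n\mathbb E_J\Xi_J)$. Averaging over $J$ gives $BR\ge2^{-j-1}m\Delta$, as claimed. ∎

### 4.2 Upper bounds

The next lemma compares a record $Y^\star$ of the competitor with a record $Y$ of the learner. The comparison uses a *simulated record* $G$, obtained by running the competitor's policy on the reference coins. The learner never sees or computes $G$.

**Lemma 5 (Information about a simulated record).** *Fix a finite set of records and a reference $\nu$. Let $\theta,\theta'$ be independent and identically distributed, and write $\mu_\theta=\mu(\theta)$. Given these parameters, draw independently*

$$
Y^\star\sim\mu_\theta p_\theta,\qquad Y\sim\mu_{\theta'}p_\theta,\qquad G\sim\mu_\theta\nu .
$$

*Suppose that, almost surely, $w_\theta:=p_\theta/\nu$ is at most $W$ and lies within uniform distance $\delta$ of a fixed linear space $\mathcal F$ of dimension at most $D$, where $D\ge1$. Then*

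$$
\sum_z\big|\mathbb P(Y^\star=z)-\mathbb P(Y=z)\big|
\le\sqrt{2WD\,I(G;Y)}+4\delta\sqrt D .
$$

*Proof.* Let $q(z)=\mathbb P(G=z)=\nu(z)\,\mathbb E\mu_\theta(z)$. Records with $q(z)=0$ can be discarded. Define the functions

$$
\bar w=\mathbb E w_\theta,\qquad
w^z=\mathbb E[w_\theta\mid G=z]=\mathbb E[w_\theta\mid\mu_\theta(z)=1],\qquad
f^z=w^z-\bar w .
$$

Since $\theta'$ is independent of $(\theta,G)$,

$$
\mathbb P(Y^\star=z)=q(z)w^z(z),\quad
\mathbb P(Y=y)=q(y)\bar w(y),\quad
\mathbb P(Y=y\mid G=z)=q(y)w^z(y).
$$

The quantity to be bounded is therefore $\sum_zq(z)|f^z(z)|$.

Let $\|\cdot\|$ be the norm of $L^2(q)$. For $u,v\in[0,W]$, Taylor's theorem gives $u\log(u/v)-u+v\ge(u-v)^2/(2W)$. Consequently,

$$
I(G;Y)\ge\frac1{2W}\sum_zq(z)\|f^z\|^2. \tag{8}
$$

By convexity, each $f^z$ is within uniform distance $2\delta$ of some $g^z\in\mathcal F$. Take an orthonormal basis $(e_a)$ of $\mathcal F$ in $L^2(q)$. Then

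$$
|g^z(z)|\le\|g^z\|\Big(\sum_ae_a(z)^2\Big)^{1/2},
\qquad
\sum_zq(z)\sum_ae_a(z)^2\le D .
$$

The Cauchy–Schwarz and Minkowski inequalities, followed by (8), yield

$$
\sum_zq(z)|f^z(z)|
\le2\delta+\sqrt D\Big(\sum_zq(z)\|g^z\|^2\Big)^{1/2}
\le2\delta+\sqrt D\Big(\sqrt{2W I(G;Y)}+2\delta\Big).\qquad∎
$$

The step involving $\sqrt D$ is the linear-bandit argument of Russo and Van Roy (2016). The benefit of using $G$ is that its entropy is at most $n\log(2K)$, however large $D$ is.

**Theorem 6 (Upper bound without mixing).** *For every prior on $\Theta_1$ and every policy mapping, Algorithm 1 satisfies*

$$
BR\le n\sqrt{2d\,(4K)^d\,m\log(2K)} .
$$

*Proof.* For each $i\in\{1,\dots,N\}$, form a record from the first $L-1$ rounds and the $i$th pull of the last round. It contains $d$ pulls. Let $F_i\in[0,L]$ be its last outcome plus $1/N$ times the sum of its other outcomes. The episode reward equals $\sum_iF_i$.

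For these records, use the reference $\nu=2^{-d}$ and let $\mathcal F$ contain all functions. Lemma 5 applies with $W=2^d$, $D=(2K)^d$ and $\delta=0$.

Draw one simulated record $G_i\sim\mu(\theta^\star)\nu$ for the entire interaction, independently of everything else given $\theta^\star$. Let $I_{l,i}$ be the mutual information, given $\mathcal H_l$, between $G_i$ and the corresponding record in episode $l$. The conditional regret of that episode is at most

$$
L\sum_i\sqrt{2(4K)^dI_{l,i}} .
$$

The chain rule gives $\mathbb E\sum_lI_{l,i}\le H(G_i)\le d\log(2K)$. Summing over episodes and applying Cauchy–Schwarz proves the claim. ∎

**Theorem 7 (Upper bound with mixing).** *Let $\lambda<1$ and $j=\lceil\sqrt{N\tau\log m}\,\rceil+2N$. There is a constant $C$, depending only on $N$ and $\lambda$, such that for every prior on $\Theta_\lambda$ and every policy mapping, Algorithm 1 satisfies*

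$$
BR\le KL^4\big(C\log(KLm)\big)^j\sqrt{K^jm} .
$$

**Remark.** Both upper bounds allow unknown transition matrices that depend on the arm and the action. The prior may couple these matrices with each other and with $\rho$. Theorem 4 needs none of this freedom.

*Proof sketch.* We build a reference from empirical success frequencies. These estimates are biased, because the decision to pull an arm may depend on other arms correlated with it. However, the bias of a first pull in round $t$ is at most $\lambda^{t-1}$, and later pulls are unbiased.

Expanding $p_\theta/\nu$ over sets of pulls then gives terms controlled by Lemma 2. Terms involving more than $j$ early first pulls are negligible, and the rest span a space of dimension about $K^j$. We apply Lemma 5 and draw a new simulated record whenever the reference changes. Appendix A contains the complete proof.

### 4.3 Minimax regret

**Corollary 8 (Fixed episode length).** *Fix $N$, $L$ and $\lambda\in(0,1]$. There are constants $c,C>0$ such that, for all sufficiently large $K$ and all $m$,*

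$$
c\min\Big\{m,\sqrt{K^{N(L-1)+1}m}\Big\}
\le\mathcal R_\lambda
\le C\min\Big\{m,\sqrt{K^{N(L-1)+1}m\log K}\Big\}.
$$

*Proof.* Apply Theorem 4 with $t=L$, using $\binom Kd\ge(K/d)^d$ and $B_d\le2^n$. The upper bound follows from Theorem 6 and the trivial bound $nm$. ∎

For $L=1$, this is the usual dependence $\sqrt K$. Each additional round multiplies it by $K^{N/2}$. Taking $L$ large and $m=K^d$ rules out every bound of the form $\mathrm{poly}(K,N,L,\log T)\sqrt T$, for any fixed $\lambda>0$.

**Corollary 9 (Growing episode length).** *Fix $N$ and $\lambda\in(0,1)$. Let $m\to\infty$, with $K$ and $L$ depending on $m$ and satisfying $K\ge2NL$. Write $a\ll b$ for $a/b\to0$.*

*(i) If $\log\log m\ll\log K\ll\sqrt{\log m}$, then*

$$
\mathcal R_\lambda=\sqrt m\,K^{(1/2+o(1))j_*},\qquad
j_*=\min\Big\{N(L-1)+1,\sqrt{N\tau\log m}\Big\}.
$$

*Algorithm 1 attains this upper bound for every prior on $\Theta_\lambda$ and every policy mapping.*

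*(ii) If $\sqrt{\log m}\ll\log K\ll\log m$ and $L\ge\sqrt{\log m}$, then $\mathcal R_\lambda\ge m^{1-o(1)}$.*

*Proof.* Call $j$ *admissible* if $j=N(t-1)+1$ for some $t\in\{1,\dots,L\}$.

(i) If $j_*=d$, use Theorem 6. Since $L\le d$, its factors other than $\sqrt{K^dm}$ amount to $K^{o(d)}$. Otherwise use Theorem 7. In that case $j_*\to\infty$, while $KL^4\le K^5$ and $\log(KLm)=K^{o(1)}$. This proves the upper bound.

For the lower bound, take the largest admissible $j$ with

$$
j\le\sqrt{N\tau\log m}-\tfrac12N\tau\log K .
$$

Then $j=(1-o(1))j_*$ and $j^2/(N\tau)+j\log K\le\log m$. By (1), this implies $m\lambda^{\sigma(j)}\ge\sqrt{mK^j}$.

Since $j=K^{o(1)}$, we have $\binom Kj=K^{(1-o(1))j}$. Both $2^j$ and $B_j$ are $K^{o(j)}$. So is $n$: either $j=d$ and $n\le Nj$, or $j$ is within $N$ of the displayed threshold, which tends to infinity, and $n\le K$. The hypothesis of Theorem 4 therefore holds for large $m$, and both terms in its minimum are at least $\sqrt m\,K^{(1/2-o(1))j}$.

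(ii) Take the smallest admissible $j\ge3\log m/\log K$. It exists for large $m$ and satisfies $j=o(\sqrt{\log m})$. Thus $\binom Kj\ge m^{3-o(1)}$, whereas $2^j$, $B_j$, $n$ and $\lambda^{-\sigma(j)}$ are all $m^{o(1)}$. Theorem 4 gives the claim. ∎

## 5 Discussion and future directions

Independent resets are essential to a polynomial regret bound for episodic restless bandits. Known dynamics, rapid mixing and pairwise independence cannot replace them. Thompson sampling nevertheless adapts to correlated resets, with the optimal exponent of $K$ in the regimes of Corollaries 8 and 9(i). For long episodes with $K\ge2NL$, the regret changes from $m^{1/2+o(1)}$ to $m^{1-o(1)}$ as $\log K$ passes the scale $\sqrt{\log m}$.

Two questions remain open.

1. We have not determined the exponent inside this transition. Suppose $\log K\sim\kappa\sqrt{\log m}$ and the episodes are long enough. Theorems 4 and 7 place the exponent of $m$ between $\frac12+\frac{\kappa y}2$ and $\frac12+\frac{\kappa\sqrt{N\tau}}2$, where $y>0$ solves $y^2/(N\tau)+\kappa y=1$. These agree to first order as $\kappa\to0$. The gap comes from the term $\delta\sqrt D$ in Lemma 5. Such amplification is unavoidable in general misspecified linear bandits (Lattimore et al., 2020), but it may be avoidable here.

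2. Theorem 7 requires transition probabilities bounded away from zero and one. We do not know whether the same exponent holds under a spectral-gap assumption alone.

## Appendix A: Proof of Theorem 7

Set

$$
h=\frac1{1-\lambda},\qquad
\eta=\frac{m^{-1/4}}n,\qquad
n_0=\big\lceil\eta^{-2}\log(6KLm)\big\rceil .
$$

All estimates below are used only in the analysis. We separate well-sampled situations from the others, following the known-state device of Kearns and Singh (2002).

### Step 1: Contexts and estimates

As in Jung and Tewari (2019), assign each pull a *context*. For an arm's first pull in an episode, the context is the arm and the current round. For a later pull, it is the arm, its last observed state, and the age of that observation. There are at most $3KL$ contexts.

Given the initial vector $y$ and all earlier observations, a pull with context $c$ succeeds with a probability $\omega_\theta(c,y)$. This probability has three properties:

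- For a later pull, it does not depend on $y$.
- For a first pull in round $t$, it equals $(P_k^{\rm passive})^{t-1}(y_k,1)$. It therefore varies by at most $\lambda^{t-1}$ as $y$ varies.
- Except in round one, it lies in $[\frac1{2h},1-\frac1{2h}]$.

Call a context *early* if it is a first pull in a round $t$ with $\lambda^{t-1}\ge\eta$. There are at most $Kt_0$ early contexts, where $t_0=1+\tau\log(1/\eta)$.

A context is *known* at the start of an episode if it has occurred at least $n_0$ times. Its estimate $\hat\omega(c)$ is the mean of its first $n_0$ outcomes, clipped to $[\frac1{2h},1-\frac1{2h}]$. Let $\phi_l$ be the table of known contexts and their estimates before episode $l$. An entry is never revised, so the table changes at most $3KL$ times.

Say that $\theta$ *fits* a table if, for every known $c$ and every $y$,

$$
|\omega_\theta(c,y)-\hat\omega(c)|\le
\begin{cases}
2\lambda^{t-1},&c\text{ is early and belongs to round }t,\\
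2\eta,&c\text{ is not early}.
\end{cases} \tag{9}
$$

Fix $\theta^\star$ and a context $c$. Use the filtration that also reveals each episode's initial vector $y$. The outcomes of the first $n_0$ occurrences of $c$, minus their conditional means $\omega_{\theta^\star}(c,y)$, are martingale differences. Each has conditional range of length one. By the Azuma–Hoeffding inequality, the probability that $c$ becomes known and their average exceeds $\eta$ in absolute value is at most $2e^{-2n_0\eta^2}$.

Outside this event, the unclipped estimate is within $\eta+\lambda^{t-1}$ of every $\omega_{\theta^\star}(c,y)$ for a first pull in round $t$. For a later pull, it is within $\eta$. Clipping cannot increase the error after round one, and (9) is trivial in round one. A union bound now shows that

$$
\chi_l:=\mathbb P_l(\theta^\star\text{ does not fit }\phi_l)
\quad\text{satisfies}\quad
\mathbb E\chi_l\le\frac1m. \tag{10}
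$$

### Step 2: Records and the reference

Given a table $\phi$, form a record by stopping the trajectory at its first pull with an unknown context. Keep the arm of that pull but omit its outcome. If there is no such pull, keep the entire trajectory. There are at most $(2K)^n$ records, and the factorization (2) holds for them.

Define $\nu_\phi$ by generating an outcome in context $c$ from a coin of bias $\hat\omega(c)$. This is a reference.

Whenever an actual episode has a stopped record, a context with fewer than $n_0$ previous occurrences occurs again. Hence

$$
\#\{\text{episodes with a stopped record}\}\le3KLn_0. \tag{11}
$$

### Step 3: Approximation of the likelihood ratio

Suppose $\theta$ fits $\phi$. For a record $z$ with contexts $c_i$ and outcomes $x_i$, conditioning on the initial vector gives

$$
w_\theta(z)=\frac{p_\theta(z)}{\nu_\phi(z)}
=\mathbb E_{y\sim\rho}\prod_i\big(1+\zeta_\theta(c_i,x_i,y)\big), \tag{12}
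$$

where

$$
\zeta_\theta(c,1,y)=\frac{\omega_\theta(c,y)-\hat\omega(c)}{\hat\omega(c)},\qquad
\zeta_\theta(c,0,y)=\frac{\hat\omega(c)-\omega_\theta(c,y)}{1-\hat\omega(c)} .
$$

By (9), $|\zeta_\theta(c_i,x_i,y)|\le a_i$. Here $a_i=4h\lambda^{t-1}$ for an early pull in round $t$, and $a_i=4h\eta$ for any other pull. Since $\sum_ia_i\le4h(Nh+n\eta)\le8Nh^2$,

$$
w_\theta(z)\le\prod_i(1+a_i)\le W:=e^{8Nh^2}. \tag{13}
$$

Expand the product in (12) over subsets $I$ of the recorded pulls. Retain the subsets that contain at most $j$ early pulls and at most one other pull.

For fixed $\theta$, the term indexed by $I$ depends only on the multiset $\{(c_i,x_i):i\in I\}$. The retained sum is therefore a linear combination of the functions that count, for each possible multiset, the subsets of the record that produce it. These functions do not depend on $\theta$. Their span has dimension at most

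$$
(2Kt_0+1)^j(6KL+1)\le D:=7KL(3Kt_0)^j. \tag{14}
$$

Every discarded subset contains a set $I_0$ consisting of either $j+1$ early pulls or two other pulls. By (13), the terms indexed by supersets of a given $I_0$ have total absolute value at most $W\prod_{i\in I_0}a_i$. Lemma 2 therefore bounds the discarded sum by

$$
W\Big[(4Nh^2)^{j+1}\lambda^{\sigma(j+1)}+\tfrac12(4hn\eta)^2\Big].
$$

The choice of $j$ and (1) give $\sigma(j+1)\ge\frac\tau2\log m$, so $\lambda^{\sigma(j+1)}\le m^{-1/2}$. Also $(n\eta)^2=m^{-1/2}$. The uniform approximation error is thus at most

$$
\delta:=2W(4Nh^2)^{j+1}m^{-1/2}. \tag{15}
$$

### Step 4: Regret in one episode

There are finitely many possible tables. For each table $\phi$, draw a simulated record $G_\phi\sim\mu(\theta^\star)\nu_\phi$, independently of everything else given $\theta^\star$. Define

$$
Z_\phi=\big(G_\phi,\mathbf 1\{\theta^\star\text{ fits }\phi\}\big).
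$$

Let $I_l$ be the mutual information, given $\mathcal H_l$, between $Z_{\phi_l}$ and the pair consisting of $\theta_l$ and the trajectory of episode $l$.

Fix $\mathcal H_l$, and let $Y$ be the learner's record. Let $E$ be the event that both $\theta^\star$ and $\theta_l$ fit $\phi_l$. It has probability $(1-\chi_l)^2$, and its complement contributes at most $2n\chi_l$ to the regret. If $E$ has probability zero, bound (16) below is immediate, so assume otherwise.

Conditionally on $E$, the two parameters remain independent and identically distributed. Lemma 5 applies to this conditional law with the constants (13)–(15). Write $I_l'$ for the mutual information between $G_{\phi_l}$ and $Y$ under this law. Data processing and the chain rule, conditioning on the two indicators of fitting, give

$$
I_l\ge(1-\chi_l)^2I_l' .
$$

Let $F(z)\in[0,n]$ be the sum of the recorded outcomes plus the number of missing outcomes. The episode reward is at most $F(z)$. It equals $F(z)$ unless the record is stopped, and in that case it is at least $F(z)-n$. Apply the upper estimate to the competitor and the lower estimate to the learner. By Lemma 5, the conditional regret of episode $l$ is at most

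$$
2n\chi_l+n\,\mathbb P_l(Y\text{ is stopped})
+n\sqrt{2WD\,I_l}+4n\delta\sqrt D. \tag{16}
$$

### Step 5: Total information and conclusion

By the definition of mutual information,

$$
I_l=\mathbb E_l\big[H_l(Z_{\phi_l})-H_{l+1}(Z_{\phi_l})\big].
$$

Along every history, the differences inside this expectation telescope over each stretch of episodes with a constant table. Each stretch contributes at most $\log(2(2K)^n)\le2n\log(2K)$, and there are at most $3KL+1$ stretches. Therefore

$$
\mathbb E\sum_{l=1}^mI_l\le8KLn\log(2K). \tag{17}
$$

Sum (16) over the episodes. Using (10), (11), (17) and Cauchy–Schwarz, we obtain

$$
BR\le2n+3KLn\,n_0+4n\sqrt{WD\,mKLn\log(2K)}+4nm\delta\sqrt D .
$$

With constants depending only on $N$ and $\lambda$, we have

$$
n=O(L),\qquad W=O(1),\qquad t_0=O(\log(KLm)),\qquad n_0=O\big(L^2\sqrt m\log(KLm)\big).
$$

Substitute these estimates together with (14) and (15). Since $j\ge2$, each of the four terms is at most $KL^4(C\log(KLm))^j\sqrt{K^jm}$ for a suitable $C=C(N,\lambda)$. Increasing $C$ absorbs their sum. ∎
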